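\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,indentfirst,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Proof}{\emph{\textbf{Proof.}} }
\newcommand{\QED}{\hfill$\blacksquare$\smallskip}

\begin{document}

\begin{center}
{\Large Time-Bridge Variance Estimators\\[2mm] by One Integration by Parts}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of the theorem of Saichev and Sornette on
the most efficient homogeneous variance estimators built from the high and low
of the log-price bridge, an occurrence time, and the close. Nearly all the work
lies in finding the joint law of the extremes and the occurrence time. We obtain
it from the reflection principle for constant barriers and one integration by
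parts. The argument uses no moving boundaries, no decomposition of the path at
an extremum and no cut-off. We also prove that recording the time of the last
extremum strictly lowers the minimal variance, which Saichev and Sornette found
numerically.
\end{abstract}

\section{Introduction}

The integrated variance of a log-price is usually estimated by adding up spot
variance estimates, one for each time step. The realized variance uses only the
increment over the step, while the estimators of Garman and Klass (1980) and
Parkinson (1980) use the high and the low. Saichev and Sornette (2011),
hereafter S\&S, proposed to record the extremes of the \emph{bridge} of the
log-price, together with the time of the high or of the last extremum. Their
main result is their Theorem~3.3 with its extensions in their
Sections~4.2--4.5. For each choice of data, it gives explicitly the unbiased
homogeneous estimator of least variance, and that variance.

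Our goal is a simpler proof of this result, including the explicit formulas. The
result has a short statistical part and a long probabilistic part. The
statistical part says that the best weight is a ratio of two conditional
moments. This idea goes back to Pitman (1939). It was applied to price extremes
by Saichev, Sornette and Filimonov (2009), Saichev et al.\ (2014) and
Bollerslev, Li and Li (2024). We prove it once for all choices of data, as an
orthogonal projection.

The probabilistic part is the joint probability density function (pdf) of the
extremes and the occurrence time. We know of four earlier routes to such pdf's.
\begin{itemize}
\item S\&S map the bridge to a Wiener process on the half-line and cut the path
at a fixed time. They solve four diffusion problems with moving boundaries, take
infinite-horizon limits, and integrate a product of two series term by term.
\item One can decompose the path at its maximum into two first-passage paths
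(Williams (1974), Pitman and Yor (1996), Fitzsimmons (2013); for the densities,
Shepp (1979), Imhof (1984), Cs\'aki, F\"oldes and Salminen (1987)). The work is
then in the decomposition theorem. The product formulas below also follow from
that theorem, and we do not claim them as new.
\item Majumdar et al.\ (2008) and Mori, Majumdar and Schehr (2019) multiply
propagators that end at a small distance from the barriers, let this cut-off
vanish, and fix the constant by normalization.
\item Closest to our method, Chen (2026, Appendix~A) obtains a density of
ordered extrema from time-dependent variations of both barriers. The perturbed
heat kernel is differentiated by means of Duhamel's and Green's formulas, and
the time variables are then identified with the occurrence times.
\end{itemize}

We keep from S\&S the cut at a fixed time $t$. It expresses the distribution
function of the occurrence time as an integral $\int uv\,dx$. The simplification
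is that this integral never has to be evaluated. The factor $u$ solves the heat
equation, while $v$ solves the backward heat equation and vanishes at the
barriers. The $t$-derivative of the integral, which is the required pdf, is
therefore a boundary term. The barriers stay constant, only explicit Gaussian
series are differentiated, and $t$ has its probabilistic meaning from the start.

Section~2 defines the estimators and solves the optimization problem. Sections~3
and~4 make the solution explicit, using the pdf's derived in Appendices~A and~B.
Together these parts form the whole proof. Section~5 adds a comparison of the
efficiencies, and Section~6 concludes.

\section{Homogeneous bridge estimators}

\subsection{Definitions and basic properties}

We work in the model of S\&S. The period of interest consists of $n$ steps of
length $\Delta$. On step $i$ the log-price is a Wiener process with constant
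drift $\mu_i$ and volatility $\sigma_i$, so the integrated variance is
$\Delta\sum_i\sigma_i^2$. Measured from the open, with time rescaled to $[0,1]$,
the log-price on step $i$ is $\sigma_i\sqrt\Delta\,(\gamma t+W(t))$. Here $W$ is
a standard Wiener process and $\gamma=\mu_i\sqrt\Delta/\sigma_i$.

\begin{definition}
\textnormal{The \emph{canonical bridge}, its \emph{high} and \emph{depth}, and
the \emph{close} are
\[
Y(t)=W(t)-tW(1),\quad H=\max_{[0,1]}Y,\quad A=-\min_{[0,1]}Y,\quad
X=\gamma+W(1).
\]
The low is $L=-A$. The first times at which $Y$ equals $H$ and $L$ are
$t_\text{high}$ and $t_\text{low}$, and
$t_\text{last}=\max(t_\text{high},t_\text{low})$.}
\end{definition}

The bridge does not involve $\gamma$. It is independent of $X$, since the two
are jointly Gaussian and uncorrelated.

The data recorded on a step are a vector $Z\in\mathbb R^N$ and possibly a time
$\tau$. The five choices of S\&S, with their labels, are
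\[
\begin{array}{c|ccccc}
 & \text{t-high} & \text{me} & \text{t-me} & \text{me-x} & \text{t-me-x}\\ \hline
Z & H & (H,A) & (H,A) & (H,A,X) & (H,A,X)\\
\tau & t_\text{high} & \text{none} & t_\text{last} & \text{none} & t_\text{last}
\end{array}
\]
When no time is recorded, $\tau$, $t$ and $dt$ are to be dropped from the
formulas of this section. Put $R=|Z|$ and $\Theta=Z/R$. Then $R>0$ almost
surely, and $\E[R^4]<\infty$ because $\max|W|$ has all moments.

\begin{definition}
\textnormal{A \emph{homogeneous canonical estimator} is a random variable
\[
\hat d=R^2s(\Theta,\tau),
\]
where $s$ is any measurable function. It is \emph{unbiased} if $\E[\hat d]=1$.
When the close is used, this refers to a given value of $\gamma$.}
\end{definition}

Applying the same function to the data of each step and summing gives
$\Delta\sum_i\sigma_i^2\hat d_i$ with independent $\hat d_i$. These are copies
of $\hat d$ if the close is not used, or if $\gamma$ is the same on all steps.
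For unbiased $\hat d$ the sum then has mean $\Delta\sum_i\sigma_i^2$ and
variance $\Delta^2\,\Var[\hat d]\sum_i\sigma_i^4$. So the task is to minimize
$\Var[\hat d]$.

\subsection{Most efficient estimator}

Let $\varphi(z,t)$ be the pdf of $(Z,\tau)$, which is found below. For a unit
vector $\theta$, set
\begin{equation}\label{alpha}
\alpha(\theta,t;\lambda)=\int_0^\infty r^{\lambda+N-1}\varphi(r\theta,t)\,dr .
\end{equation}
We write $d\theta$ for surface measure on the unit sphere. For $N=1$ the only
direction is $\theta=1$, and we omit it.

\begin{theorem}\label{opt}
For each choice of data and each $\gamma$, the unbiased homogeneous estimator of
least variance is almost surely unique. It is
\begin{equation}\label{best}
\hat d_*=\frac{R^2}{\mathcal E}\,
\frac{\alpha(\Theta,\tau;2)}{\alpha(\Theta,\tau;4)},\qquad
\mathcal E=\iint\frac{\alpha^2(\theta,t;2)}{\alpha(\theta,t;4)}\,d\theta\,dt
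\end{equation}
(with $0/0=0$), and $\Var[\hat d_*]=1/\mathcal E-1$.
\end{theorem}

\Proof Let $M_\lambda=\E[R^\lambda\mid\Theta,\tau]$ and $G=R^2M_2/M_4$. By polar
coordinates, $(\Theta,\tau)$ has pdf $\alpha(\theta,t;0)$ and
$M_\lambda=\alpha(\Theta,\tau;\lambda)/\alpha(\Theta,\tau;0)$. Hence
\[
\E[G]=\E[G^2]=\E[M_2^2/M_4]=\mathcal E\in(0,1],
\]
and $\hat d_*=G/\mathcal E$ is unbiased. For any unbiased $\hat d=R^2s$ of
finite variance, conditioning on $(\Theta,\tau)$ gives
$\E[\hat d\,G]=\E[sM_2]=\E[\hat d]=1$. Expanding the square, we get
\[
\Var[\hat d]=\frac1{\mathcal E}-1+\E\big[(\hat d-\hat d_*)^2\big],
\]
which proves all the claims. \QED

\section{Time-high estimator}

Throughout the paper,
\[
p_t(y)=\frac{e^{-y^2/2t}}{\sqrt{2\pi t}},\qquad
f_t(y)=-p_t'(y)=\frac{y\,e^{-y^2/2t}}{\sqrt{2\pi t^3}} .
\]
Appendix~B shows that the pdf of $(H,t_\text{high})$, for $h>0$ and $0<t<1$, is
\begin{equation}\label{high}
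\varphi_\text{high}(h,t)=2\sqrt{2\pi}\,f_t(h)f_{1-t}(h).
\end{equation}

\begin{theorem}\label{thigh}
For the data $(H,t_\textnormal{high})$ one has
$\alpha(t;2)/\alpha(t;4)=1/[5t(1-t)]$ and $\mathcal E=3/5$. Thus, for every
drift,
\[
\hat d_*=\frac{H^2}{3\,t_\textnormal{high}(1-t_\textnormal{high})},\qquad
\Var[\hat d_*]=\frac23 .
\]
\end{theorem}

\Proof The substitution $h=\xi\sqrt{t(1-t)}$ turns $\varphi_\text{high}\,dh$
into $2\xi^2p_1(\xi)\,d\xi$. The fourth and sixth moments of the standard normal
law are $3$ and $15$. So $\alpha(t;2)=3t(1-t)$ and $\alpha(t;4)=15t^2(1-t)^2$,
and we apply Theorem~\ref{opt}. \QED

\section{Time-high-low and time-high-low-close estimators}

For $h,a>0$ put
\begin{equation}\label{q}
w=h+a,\qquad y_m=h+2mw,\qquad q_t(h,a)=\sum_{m\in\mathbb Z}f_t(y_m).
\end{equation}
Appendix~B shows that the pdf of $(H,A,t_\text{last})$ is
\begin{equation}\label{last}
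\begin{gathered}
\varphi_\text{last}(h,a,t)=\psi(h,a,t)+\psi(a,h,t),\\
\psi(h,a,t)=2\sqrt{2\pi}\;q_{1-t}(h,a)\,\partial_aq_t(h,a).
\end{gathered}
\end{equation}

\begin{theorem}\label{tlast}
The most efficient time-high-low estimator and its variance are given by
Theorem~\ref{opt} with $N=2$ and $\varphi=\varphi_\textnormal{last}$. For the
time-high-low-close estimator at any given $\gamma$, take $N=3$ and
$\varphi=p_1(x-\gamma)\,\varphi_\textnormal{last}$.

Let $\theta=(h,a)$ and $x=0$ in the first case. Let $\theta=(h,a,x)$ and
$\gamma=0$ in the second. Then, for $\lambda\geqslant2$, one has
$\alpha(\theta,t;\lambda)=\beta(h,a)+\beta(a,h)$, where
\begin{equation}\label{series}
\beta(h,a)=\frac{2^{1+\nu/2}\,\Gamma(\nu/2)}{(2\pi)^{(N-1)/2}\,[t(1-t)]^{3/2}}
\sum_{m,j\in\mathbb Z}\frac{m\,y_j}{Q_{mj}^{\nu/2}}
\left(1-\frac{\nu\,y_m^2}{t\,Q_{mj}}\right),
\end{equation}
\[
\nu=\lambda+N+1,\qquad Q_{mj}=\frac{y_m^2}{t}+\frac{y_j^2}{1-t}+x^2 .
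\]
The series converges absolutely and locally uniformly for $h,a>0$, $0<t<1$.
\end{theorem}

\Proof The first part follows from \eqref{last} and the independence of $X$ and
$Y$. Since $\partial_aq_t=\sum_m2mf_t'(y_m)$, the contribution of $\psi(h,a,t)$
to $\varphi(r\theta,t)$ is
\[
\frac{4}{(2\pi)^{(N-1)/2}[t(1-t)]^{3/2}}
\sum_{m,j}m\,y_j\,r\Big(1-\frac{r^2y_m^2}{t}\Big)e^{-r^2Q_{mj}/2}.
\]
Insert this in \eqref{alpha} and use
$\int_0^\infty r^{\nu-1}e^{-r^2Q/2}dr=2^{\nu/2-1}\Gamma(\nu/2)Q^{-\nu/2}$, for
$\nu$ and for $\nu+2$. This gives \eqref{series}. To justify the termwise
integration, note that $|y_m|$ is comparable to $1+|m|$, locally uniformly, and
that $y_m^2\leqslant tQ_{mj}$. The integral of the modulus of the $(m,j)$ term
is thus $O\big((1+|m|+|j|)^{2-\nu}\big)$. This is summable because
$\nu\geqslant5$. \QED

\begin{remark}
\textnormal{For the two estimators that use no time, $\varphi_\text{last}$ is
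replaced by the pdf of $(H,A)$. By Appendix~A this is
\[
\sqrt{2\pi}\,\partial_h\partial_aK_1(0)
=\sum_m\big[m^2\mathcal I(mw)-m(m+1)\mathcal I(h+mw)\big],
\]
where $\mathcal I(y)=4(4y^2-1)e^{-2y^2}$. All five cases are now explicit.}
\end{remark}

\section{Comparative efficiencies and comments}

Nothing in this section is needed for the theorems above.

\subsection{Agreement with the formulas of S\&S}

In their Appendix~C.2, S\&S write $\varphi_\text{last}$ as a double series whose
general term consists of eight values of a function $g$. Differentiating the
Gaussians shows that their function is
\[
g(y,t,b,c)=2\sqrt{2\pi}\,\big[p_t'''(b+y)\,p_{1-t}(c-y)
+p_t''(b+y)\,p_{1-t}'(c-y)\big].
\]
Their series is therefore the termwise expansion of
$\sqrt{\pi/2}\,[u'v-uv']_{-a}^h$ in \eqref{green} below. The eight terms come
from two families of images in $u$, two in $v$, and two endpoints. So their pdf
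equals \eqref{last}.

Write $V$ for the minimal variance in Theorem~\ref{opt}. By numerical
integration of \eqref{best}, S\&S find $V_\text{me}\simeq0.1974$ and
$V_\text{t-me}\simeq0.1873$. At $\gamma=0$ they find
$V_\text{me-x}\simeq0.1794$ and $V_\text{t-me-x}\simeq0.1710$. We have not
recomputed these decimals and do not use them.

\subsection{Gain from the occurrence time}

At zero drift, the canonical realized variance estimator has variance $2$, and
that of Garman and Klass has variance about $0.27$. The advantage of the
high-low bridge estimators over both, and the further gain from
$t_\text{last}$, can be proved without numerical integration.

\begin{theorem}
For every $\gamma$, $V_\textnormal{t-me}<V_\textnormal{me}\leqslant1/5$. For
$\gamma=0$, $V_\textnormal{t-me-x}<V_\textnormal{me-x}\leqslant2/11$.
\end{theorem}

\Proof The range of the bridge has the law (Kuiper (1960))
\[
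\Pr\{H+A>w\}=2\sum_{m\geqslant1}(4m^2w^2-1)e^{-2m^2w^2},\qquad w>0.
\]
Termwise integration gives $\E[(H+A)^2]=\pi^2/6$ and $\E[(H+A)^4]=\pi^4/30$. So
the bridge Parkinson estimator $\hat d=6(H+A)^2/\pi^2$ of S\&S is unbiased with
variance $1/5$. For $\gamma=0$, the estimator $(10\hat d+X^2)/11$ is unbiased
with variance $2/11$. This proves the upper bounds.

An estimator that ignores $t_\text{last}$ is allowed when $t_\text{last}$ is
recorded. If recording it gave no gain, then by uniqueness in Theorem~\ref{opt}
the ratio $\alpha(\Theta,\tau;4)/\alpha(\Theta,\tau;2)$ would almost surely be a
function of $\Theta$. The pdf \eqref{last} is real analytic, hence positive
almost everywhere, and $\alpha$ is continuous by Theorem~\ref{tlast}. So for
every $\theta$ with $h,a>0$, the ratio $\alpha(\theta,t;4)/\alpha(\theta,t;2)$
would be constant in $t$ wherever it is defined.

Take the direction $h=a$, $x=0$. We may use $h=a=1$, since rescaling $\theta$
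multiplies the ratio by a constant. With $t=1-\varepsilon$, write
$\varphi_\text{last}(r,r,t)=c_\varepsilon(r)f_\varepsilon(r)$. By \eqref{q} and
\eqref{last}, as $\varepsilon\to0$,
\[
c_\varepsilon(r)\to c_0(r)=8\sqrt{2\pi}\sum_m m\,f_1'\big((1+4m)r\big).
\]
On each half-line $r\geqslant\delta>0$ the convergence is uniform and $c_0$ is
bounded. The function $c_0$ is nonnegative and analytic. It is not identically
zero, because the term $m=-1$ dominates for large $r$. For any $\delta>0$ it is
therefore positive on some closed interval inside $(0,\delta/2)$. Thus, for
small $\varepsilon$,
\[
\alpha(\theta,t;2)\geqslant C\varepsilon^{-3/2}e^{-\delta^2/8\varepsilon},\qquad
\alpha(\theta,t;4)\leqslant\delta^2\alpha(\theta,t;2)
+O\big(\varepsilon^{-3/2}e^{-\delta^2/2\varepsilon}\big),
\]
where $C>0$ and the second bound comes from splitting \eqref{alpha} at
$r=\delta$. Since $\delta$ is arbitrary, the ratio is positive for $t$ near $1$
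and tends to $0$ as $t\to1$. It is not constant. \QED

\section{Conclusion}

The most efficient time-bridge estimators rest on two identities. A projection
identity gives the optimal weight for any recorded data. An integration by parts
gives the pdf's that make the weight explicit, for one barrier and for two. It
also explains the long series of S\&S as the expansion of a boundary term, which
reduces to two products.

\appendix
\numberwithin{equation}{section}

\section{Reflection at constant barriers}

Let $h,a>0$ and $w=h+a$. The classical method of images uses the kernel
\begin{equation}\label{K}
K_t(x)=K_t(x;h,a)=\sum_{m\in\mathbb Z}\big[p_t(x+2mw)-p_t(2h-x+2mw)\big].
\end{equation}
We allow $a=\infty$, which means that only the term $m=0$ is kept, here and in
\eqref{q}. The series and all its derivatives converge locally uniformly.
Termwise, we have $\partial_tK=\frac12\partial_x^2K$ and
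$K_t(x;h,a)=K_t(-x;a,h)$, and $K$ vanishes at $x=h$ and $x=-a$. Moreover,
\begin{equation}\label{edge}
\partial_hK_t\big|_{x=h}=-\partial_xK_t\big|_{x=h}=2q_t(h,a).
\end{equation}
The first equality, familiar from Hadamard's variation of a boundary, is the
$h$-derivative of $K_t(h;h,a)=0$. The second is read off \eqref{K}.

To interpret $K$, extend a bounded measurable function $\chi$ on $(-a,h)$ to the
line so that it is odd about each finite barrier. Once $W$ has reached a barrier
before time $t$, the conditional mean of $\chi(W(t))$ is zero, by the strong
Markov property and symmetry. Hence
\[
\E\big[\chi(W(t));\,-a<W<h\text{ on }[0,t]\big]=\E[\chi(W(t))]
=\int_{-a}^h\chi(x)K_t(x)\,dx .
\]
It follows that a Brownian bridge from $0$ to $x$ of duration $t$ stays between
$-a$ and $h$ with probability
\begin{equation}\label{stay}
K_t(x;h,a)/p_t(x),\qquad h>\max(x,0),\quad a>\max(-x,0).
\end{equation}
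(For almost every $x$, which is all we need, this holds for all rational
barriers, and then for all barriers by monotonicity and continuity.) Such a
bridge almost surely goes strictly above and strictly below both of its
endpoints. So its high and depth lie in the open quadrant in \eqref{stay}, and
have there the joint pdf $\partial_h\partial_aK_t(x)/p_t(x)$. Its high alone has
pdf $\partial_hK_t(x;h,\infty)/p_t(x)$.

\section{Joint pdf of the extremes and the occurrence time}

\begin{theorem}
The pdf of $(H,A,t_\textnormal{last})$ is \eqref{last}, and the pdf of
$(H,t_\textnormal{high})$ is \eqref{high}.
\end{theorem}

\Proof Cut $Y$ at a fixed time $t\in(0,1)$. The value $Y(t)$ has pdf
$\sqrt{2\pi}\,p_t(x)p_{1-t}(x)$. Given $Y(t)=x$, the first piece and the
reversed second piece are independent Brownian bridges from $0$ to $x$, of
durations $t$ and $1-t$. The event $t_\text{last}\leqslant t$ says that the
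second piece stays between the extremes of the first, which are then the
extremes of $Y$. By Appendix~A,
\[
\Pr\{H\in dh,\ A\in da,\ t_\text{last}\leqslant t\}=\Phi(h,a,t)\,dh\,da,
\]
where
\[
\Phi=\sqrt{2\pi}\int_{-a}^hu\,v\,dx,\qquad
u=\partial_h\partial_aK_t(x),\qquad v=K_{1-t}(x).
\]
Since $\Phi$ is smooth and $0<t_\text{last}<1$ almost surely, the required pdf
is $\partial_t\Phi$. Write primes for $x$-derivatives. We have
$\partial_tu=u''/2$ and $\partial_tv=-v''/2$, and $v$ vanishes at both barriers.
Therefore
\begin{equation}\label{green}
\begin{split}
\partial_t\Phi&=\sqrt{\pi/2}\int_{-a}^h(u''v-uv'')\,dx\\
&=\sqrt{\pi/2}\,\big[u'v-uv'\big]_{-a}^h
=-\sqrt{\pi/2}\,\big[uv'\big]_{-a}^h .
\end{split}
\end{equation}
At $x=h$, relation \eqref{edge} gives $u=2\partial_aq_t(h,a)$ and
$v'=-2q_{1-t}(h,a)$, so this endpoint contributes $\psi(h,a,t)$. By the symmetry
$(x,h,a)\mapsto(-x,a,h)$, the other endpoint contributes $\psi(a,h,t)$. This is
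\eqref{last}.

For $(H,t_\text{high})$, the same lines apply with $a=\infty$ and
$u=\partial_hK_t(x)$. Gaussian decay justifies differentiating under the
integral and removes the term at $-\infty$. At $x=h$ we have $u=2f_t(h)$ and
$v'=-2f_{1-t}(h)$, so \eqref{green} is \eqref{high}. \QED

\section*{References}

Bollerslev, T., J. Li and Q. Li (2024). Optimal nonparametric range-based
volatility estimation. \emph{Journal of Econometrics} 238, 105548.

Chen, Y. (2026). Moment constants for Brownian affine approximation.
arXiv:2609.08068.

Cs\'aki, E., A. F\"oldes and P. Salminen (1987). On the joint distribution of
the maximum and its location for a linear diffusion. \emph{Annales de l'I.H.P.
Probabilit\'es et Statistiques} 23, 179--194.

Fitzsimmons, P. J. (2013). Excursions above the minimum for diffusions.
arXiv:1308.5189.

Garman, M. and M. J. Klass (1980). On the estimation of security price
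volatilities from historical data. \emph{Journal of Business} 53, 67--78.

Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the
three-dimensional Bessel process, and applications. \emph{Journal of Applied
Probability} 21, 500--510.

Kuiper, N. H. (1960). Tests concerning random points on a circle.
\emph{Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen A}
63, 38--47.

Majumdar, S. N., J. Randon-Furling, M. J. Kearney and M. Yor (2008). On the time
to reach maximum for a variety of constrained Brownian motions. \emph{Journal of
Physics A} 41, 365005.

Mori, F., S. N. Majumdar and G. Schehr (2019). Time between the maximum and the
minimum of a stochastic process. arXiv:1909.05594.

Parkinson, M. (1980). The extreme value method for estimating the variance of
the rate of return. \emph{Journal of Business} 53, 61--65.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of
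a continuous population of any given form. \emph{Biometrika} 30, 391--421.

Pitman, J. and M. Yor (1996). Decomposition at the maximum for excursions and
bridges of one-dimensional diffusions. In \emph{It\^o's Stochastic Calculus and
Probability Theory}, Springer, 293--310.

Saichev, A. and D. Sornette (2011). Time-bridge estimators of integrated
variance. arXiv:1108.2611.

Saichev, A., D. Sornette and V. Filimonov (2009). Most efficient homogeneous
volatility estimators. arXiv:0908.1677.

Saichev, A., D. Sornette, V. Filimonov and F. Corsi (2014). Bridge homogeneous
volatility estimators. \emph{Quantitative Finance} 14, 87--99.

Shepp, L. A. (1979). The joint density of the maximum and its location for a
Wiener process with drift. \emph{Journal of Applied Probability} 16, 423--427.

Williams, D. (1974). Path decomposition and continuity of local time for
one-dimensional diffusions, I. \emph{Proceedings of the London Mathematical
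Society} 28, 738--768.

\end{document}
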